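# A Short Proof of the Sharpness of an Error Bound for Deep ReLU Network Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Yang, and Zhang estimated the error of best approximation by deep ReLU networks against a modulus of continuity. Goebbels proved that a single function of prescribed smoothness rules out a little-o improvement of this estimate when width and depth are suitably coupled. His proof enlarges the networks until the error functionals become sub-additive in a weak sense, and then applies a non-linear quantitative uniform boundedness principle. Here the full theorem is proved without either step. The counterexample is a series in which each summand is chosen relative to the sum of its predecessors. The VC dimension bound provides a sign pattern that no network can follow along the graph of this partial sum, and the next summand realizes that pattern. Only geometric series then remain to be estimated.

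**Keywords** Neural Networks · Sharpness of Error Bounds · Counterexamples · Modulus of Continuity · VC Dimension

**Mathematics Subject Classification (2010)** 41A25 · 41A50 · 62M45

## 1 Introduction

However a neural network is trained, its error cannot fall below the distance between the target function and the set of all functions that the architecture can compute. Direct estimates bound this distance in terms of the smoothness of the target. They are usually shown to be optimal with test functions that change with the size of the network, which leaves open whether each fixed function is approximated faster. This paper is concerned with counterexamples that do not depend on the size.

For $f\in C([0,1]^d)$, let $\|f\|_\infty$ be the sup-norm and

$$\omega(f,\delta):=\max\{|f(\mathbf x)-f(\mathbf y)|:\mathbf x,\mathbf y\in[0,1]^d,\ \|\mathbf x-\mathbf y\|_2\le\delta\}$$

the modulus of continuity. A ReLU network of depth $\ell\ge1$, i.e., with $\ell$ hidden layers, computes a function

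$$\Phi=A_{\ell+1}\circ\sigma\circ A_\ell\circ\dots\circ\sigma\circ A_1:\mathbb R^d\to\mathbb R.$$

The maps $A_k$ are affine, and $\sigma(x):=\max\{0,x\}$ acts on each component. The width is the largest output dimension of $A_1,\dots,A_\ell$.

Shen, Yang, and Zhang [9, Theorem 1.1] showed that for all $f\in C([0,1]^d)$ and $N,L\in\mathbb N:=\{1,2,\dots\}$, some network $\Phi$ of width at most $3^{d+3}\max\{d\lfloor\sqrt[d]{N}\rfloor,N+2\}$ and depth at most $11L+18+2d$ satisfies

$$\|f-\Phi\|_\infty\le131\sqrt d\cdot\omega\Big(f,\big(N^2L^2\log_3(N+2)\big)^{-1/d}\Big).\tag{1}$$

Goebbels [6] established the sharpness of (1) in the little-o sense, see Theorem 1 below. His argument extends over three papers. A uniform boundedness principle of Dickmeis, Nessel, and van Wickeren [3] is adapted to non-linear approximation in [5] and combined with VC dimensions in [4]. Its prerequisites are verified in [6]. Since the test functions are chosen independently of each other, a form of sub-additivity is needed to separate them again after they have been summed. It is obtained by adding neurons that transfer inputs and accumulate outputs, and by concatenating these extended networks.

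In the proof below, each test function is chosen after the preceding ones have been summed, and the partial sum serves as the threshold with respect to which signs are taken. The earlier summands then never have to be separated off or approximated. Thus, extended networks, sub-additivity, the growth condition on the rate, and the uniform boundedness principle all drop out. Only two results are quoted: the bound (1), whose sharpness is at issue, and the VC dimension estimate (6). Both are also used without proof in [6].

The individual ingredients have precedents. Lower bounds from unattainable signs on a grid are standard, see [4, 9, 10]. Variable thresholds lead to the pseudo-dimension, which Maiorov and Ratsaby [8] used for worst-case lower bounds. Its reduction to the VC dimension by an additional input can be found in [1, Theorem 14.1]. The lacunary series and the estimate of its modulus belong to the classical gliding hump method, cf. [3, 5]. Yarotsky [10] also built a single hard function for ReLU networks recursively, though with a non-matching exponent.

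Closest to the present argument are the recent constructions of Huang, Pang, and Ye [7, Corollary 7 and Appendix G.2] for recurrent networks and of [11, Section 6] for norm-constrained networks. They deal with smoothness of power type, and they already treat the other summands of a series as a fixed translate. To do so, they choose all summands at random, condition on all but one, and bound the probability of a good approximation. Here one missing sign pattern per step suffices, so neither probabilities nor counts of patterns occur, and general moduli are covered.

## 2 Sharpness Result

The setting is that of [6]. Fix $\gamma\ge0$ and an integer $M\ge3$ with $d\sqrt[d]{M}\le M$. For $n\in\mathbb N$ put

$$N(n):=M\lfloor1+n^\gamma\rfloor,\qquad\tilde N(n):=3^{d+3}(N(n)+2),\qquad\tilde L(n):=(29+2d)n.$$

The set $V_n$ consists of the functions on $[0,1]^d$ computed by networks of width at most $\tilde N(n)$ and depth at most $\tilde L(n)$. The error and the rate are

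$$E_n(f):=\inf_{\Phi\in V_n}\|f-\Phi\|_\infty,\qquad\varphi(n):=\begin{cases}\big(n^{2\gamma+2}(1+\ln n)\big)^{-1/d},&\gamma>0,\\ n^{-2/d},&\gamma=0.\end{cases}$$

An abstract modulus of continuity is a continuous function $\omega:[0,\infty)\to[0,\infty)$ with

$$0=\omega(0)<\omega(s)\le\omega(s+t)\le\omega(s)+\omega(t)\qquad(s,t>0).$$

Monotonicity and sub-additivity of $\omega$ give

$$\omega(\lambda\delta)\le\lceil\lambda\rceil\,\omega(\delta)\le2\lambda\,\omega(\delta)\qquad(\lambda\ge1,\ \delta>0).\tag{2}$$

The same holds for $\omega(f,\cdot)$ because the cube is convex.

Apply (1) with $N=N(n)$ and $L=n$. The resulting network belongs to $V_n$, since $N(n)\ge M$ implies $d\sqrt[d]{N(n)}\le N(n)$, and since $11n+18+2d\le\tilde L(n)$. From $N(n)\ge3n^\gamma$ one gets

$$N(n)^2n^2\log_3(N(n)+2)\ge n^{2\gamma+2}(1+\gamma\log_3n).$$

Hence the argument of the modulus in (1) is at most a constant multiple of $\varphi(n)$, and (2) yields

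$$E_n(f)\le C_1\,\omega(f,\varphi(n))\qquad(f\in C([0,1]^d),\ n\in\mathbb N)\tag{3}$$

with $C_1=C_1(d,\gamma)$.

**Theorem 1 (Goebbels [6, Theorem 1])** *Let $\gamma\ge0$, and let $\omega$ be an abstract modulus of continuity with*

$$\lim_{\delta\to0+}\frac{\omega(\delta)}{\delta}=\infty.\tag{4}$$

*Then there is a function $f_\omega\in C([0,1]^d)$ such that*

$$E_n(f_\omega)\le C_1\,\omega(f_\omega,\varphi(n))\le C_2\,\omega(\varphi(n))\qquad\text{for all }n\in\mathbb N,\tag{5}$$

*whereas $E_n(f_\omega)\ge\frac12\omega(\varphi(n))$ for infinitely many $n$. In particular,*

$$E_n(f_\omega)\ne o\big(\omega(\varphi(n))\big)\qquad(n\to\infty).$$

*The constants $C_1$ and $C_2$ depend only on $d$, $\gamma$, and $M$.*

## 3 Proof of Theorem 1

A family $\mathcal F$ of real-valued functions shatters a finite set $Z$ if every subset of $Z$ has the form $\{z\in Z:F(z)>0\}$ with $F\in\mathcal F$. The largest size of a shattered set is $\operatorname{VC-dim}(\mathcal F)$.

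The following estimate is due to Bartlett, Harvey, Liaw, and Mehrabian [2, Theorems 6 and 8 of the arXiv version]. Consider a feedforward architecture with $P$ weights and biases and with $U>2$ neurons in $D$ layers. The hidden neurons are ReLU-activated, the output neuron is linear, and connections may skip layers. Then the family $\mathcal F$ of all functions computed by this architecture satisfies

$$\operatorname{VC-dim}(\mathcal F)\le C\cdot\min\{PD\ln U,\ PU\}\tag{6}$$

with an absolute constant $C$.

Every $\Phi\in V_n$ is computed by the fully connected architecture with exactly $\tilde L(n)$ hidden layers of $\tilde N(n)$ neurons. Indeed, unused neurons get zero weights, and surplus layers can act as the identity because $\sigma\circ\sigma=\sigma$. To compute $\Phi(\mathbf x)-y$, connect one more input $y$ directly to the output neuron. This architecture has

$$P\le(\tilde L(n)+1)(\tilde N(n)+1)^2=O(n^{2\gamma+1}),\qquad U=O(n^{\gamma+1}),\qquad D=O(n).$$

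The first bound in (6) for $\gamma>0$, and the second for $\gamma=0$, give a constant $K=K(d,\gamma,M)\ge1$ such that

$$\operatorname{VC-dim}\big\{(\mathbf x,y)\mapsto\Phi(\mathbf x)-y:\Phi\in V_n\big\}\le\left(\frac K{\varphi(n)}\right)^d\qquad(n\in\mathbb N).\tag{7}$$

As a consequence, any function can be moved away from $V_n$ by a perturbation of controlled slope.

**Lemma 1** *For each $n\in\mathbb N$ and each $g\in C([0,1]^d)$ there is a function $h\in C([0,1]^d)$ with $\|h\|_\infty\le1$ such that, for all $\delta>0$ and $a>0$,*

$$\omega(h,\delta)\le2K\min\left\{1,\frac{\delta}{\varphi(n)}\right\}\qquad\text{and}\qquad E_n(g+ah)\ge a.$$

*Proof* Let $\eta:=\varphi(n)/K$. The grid $X:=(\eta\mathbb Z)^d\cap[0,1]^d$ has $(\lfloor1/\eta\rfloor+1)^d>\eta^{-d}$ points. By (7), the set $\{(\mathbf x,g(\mathbf x)):\mathbf x\in X\}$ is not shattered. Thus, there is a subset $S\subseteq X$ with

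$$S\ne\{\mathbf x\in X:\Phi(\mathbf x)>g(\mathbf x)\}\qquad\text{for all }\Phi\in V_n.\tag{8}$$

Using the Euclidean distance, with $\operatorname{dist}(\mathbf x,\emptyset):=\infty$, define

$$h(\mathbf x):=1-2\min\left\{1,\frac{\operatorname{dist}(\mathbf x,S)}{\eta}\right\}.$$

This function takes values in $[-1,1]$ and has Lipschitz constant at most $2/\eta$, which proves the estimate for its modulus. Also, $h=1$ on $S$ and $h=-1$ on $X\setminus S$.

Let $\Phi\in V_n$. By (8), there is a point $\mathbf x\in S$ with $\Phi(\mathbf x)\le g(\mathbf x)$ or a point $\mathbf x\in X\setminus S$ with $\Phi(\mathbf x)>g(\mathbf x)$. In both cases, $|g(\mathbf x)+ah(\mathbf x)-\Phi(\mathbf x)|\ge a$. □

*Proof (of Theorem 1)* As $n\to\infty$, one has $\omega(\varphi(n))\to0$ and, by (4), $\omega(\varphi(n))/\varphi(n)\to\infty$. Therefore, indices $n_1<n_2<\dots$ can be selected such that $\delta_j:=\varphi(n_j)$ and $a_j:=\omega(\delta_j)$ satisfy

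$$a_{j+1}\le\frac{a_j}{3},\qquad\frac{a_{j+1}}{\delta_{j+1}}\ge3\,\frac{a_j}{\delta_j}.\tag{9}$$

Let $f_0:=0$ and $f_j:=f_{j-1}+a_jh_j$, where $h_j$ is given by Lemma 1 for $n=n_j$ and $g=f_{j-1}$. By (9), the series

$$f_\omega:=\sum_{j=1}^\infty a_jh_j$$

converges uniformly, so $f_\omega$ is continuous, and $\|f_\omega-f_j\|_\infty\le a_j(\frac13+\frac19+\dots)=\frac12a_j$. The triangle inequality gives the lower bound:

$$E_{n_j}(f_\omega)\ge E_{n_j}(f_j)-\|f_\omega-f_j\|_\infty\ge a_j-\frac{a_j}2=\frac12\,\omega(\varphi(n_j)).$$

To estimate the modulus, let $\delta>0$, and let $k$ be the first index with $\delta_k\le\delta$. By (9),

$$\sum_{j\ge k}a_j\le\frac32\,\omega(\delta_k)\le\frac32\,\omega(\delta).$$

If $k>1$, then (9) and (2) with $\lambda=\delta_{k-1}/\delta>1$ also give

$$\delta\sum_{j<k}\frac{a_j}{\delta_j}\le\frac32\cdot\frac{\delta}{\delta_{k-1}}\,\omega(\delta_{k-1})\le3\,\omega(\delta).$$

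For $k=1$ this sum is empty. Hence, by Lemma 1,

$$\omega(f_\omega,\delta)\le\sum_{j=1}^\infty a_j\,\omega(h_j,\delta)\le2K\Bigg(\delta\sum_{j<k}\frac{a_j}{\delta_j}+\sum_{j\ge k}a_j\Bigg)\le9K\,\omega(\delta).$$

Together with (3), this proves (5) with $C_2:=9KC_1$. □

## 4 Conclusions

The networks enter the construction of $f_\omega$ only through (7). So let $(V_n)$ be any sequence of non-empty sets of bounded functions on $[0,1]^d$ that satisfies (7) with some $K\ge1$ and some positive null sequence $\varphi(n)$. For each abstract modulus with (4), the same proof gives a function with

$$\omega(f_\omega,\delta)\le9K\,\omega(\delta)\quad(\delta>0),\qquad\limsup_{n\to\infty}\frac{E_n(f_\omega)}{\omega(\varphi(n))}\ge\frac12.$$

The sets need not be nested, and nothing is required of sums or multiples of their elements. This includes the networks of bounded depth and width $O(n)$ discussed in the last section of [6]. For these, (6) yields (7) with $\varphi(n)=(n^2(1+\ln n))^{-1/d}$.

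For the Lipschitz classes $\omega(\delta)=\delta^\alpha$, $0<\alpha<1$, the proof gives more than Theorem 1 states, because (9) is the only restriction on the indices. The rate of Section 2 is decreasing and fulfills

$$\varphi(q)\varphi(n)\le\varphi(qn)\le q^{-2/d}\varphi(n)\qquad(q,n\in\mathbb N).$$

Thus, (9) holds for $n_j:=q^j$ if the integer $q$ satisfies $q^{2\min\{\alpha,1-\alpha\}/d}\ge3$. For $q^{j-1}\le n<q^j$, the inclusion $V_n\subseteq V_{q^j}$ implies

$$E_n(f_\omega)\ge E_{q^j}(f_\omega)\ge\tfrac12\varphi(q^j)^\alpha\ge\tfrac12\varphi(qn)^\alpha\ge\tfrac12\varphi(q)^\alpha\,\varphi(n)^\alpha.$$

The error of this one function therefore has the exact order $\varphi(n)^\alpha$ along the whole sequence. This is the counterpart for the spaces $V_n$ of the result for recurrent networks in [7, Corollary 7].
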